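# The Order of Successive Element Correction under Periodic, Reshuffled and Random Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's successive element correction algorithm refreshes one group of columns of a sparse approximate Hessian per iteration, taking the groups periodically. We determine what happens under any other schedule. Each schedule defines an integer recurrence whose growth rate $\rho$ is a lower bound for the local r-order at a nondegenerate stationary point with Lipschitz Hessian. For a connected pattern, $\rho$ is the exact r-order for analytic functions with generic second and third derivatives and almost all nearby starting points, provided the initial Hessian is exact and the difference step is linear in the gradient. For a partition into $p$ groups, the factor $\rho^p$ by which $p$ iterations multiply the number of correct digits is asymptotic to $p/\ln p$ for the periodic schedule, which is optimal. It is $\sqrt p+O(\ln p)$ under random reshuffling, and it tends to $e$ under independent uniform selection. No independent sampling rule has $\rho>1+1/p$.

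**Key Words.** unconstrained optimization, sparse Hessian, r-order, randomization, random recurrences.

**AMS(MOS) subject classification.** 65K10, 65H10, 60F15

## 1. Introduction.

We are concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ has gradient $g$ and Hessian $H$. The nonzeros of $H$ lie in a known symmetric set $M$ of index pairs that contains the diagonal. We call $M$ *connected* if its adjacency graph is connected. The methods under study have the form

$$x^{k+1}=x^k-(B^k)^{-1}g(x^k), \tag{1.2}$$

with $B^k$ symmetric and of pattern $M$.

Curtis, Powell and Reid [4] showed that one difference can estimate a whole group of columns of a sparse matrix. Powell and Toint [19] and Coleman and Moré [3] adapted this to Hessians. With $p$ groups, their direct method spends $p+1$ gradients per iteration. Polak [18], Feng and Li [6] and Li [14] instead refreshed only part of the matrix at each iteration.

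The algorithm of Li [15] does this for sparse Hessians, with two gradients per iteration and with groups that may be expanded so as to overlap. Li proved that its r-order is at least the positive root $\tau_p$ of $t^p-t^{p-1}=1$. He observed that its efficiency index exceeds that of the direct method by a factor that grows with $p$.

In [15] the groups are taken periodically. We ask how much of this advantage is due to the periodic order, and whether $\tau_p$ is the true order at all.

Experience elsewhere might suggest randomizing. For coordinate descent, random selection and random reshuffling repair the worst cases of the cyclic rule [20], [12]. Randomized quasi-Newton and incremental Newton updates have also been analyzed [7], [11], [16]. The bounds there are linear or of the form $q^{k^2}$, so they certify only r-order one. Work on lazily refreshed difference Hessians [5] uses a fixed period. We know of no result giving an r-order above one for a random correction schedule, or showing that $\tau_p$ is exact.

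DEFINITION 1.1. *A group $c\subset\{1,\dots,n\}$ **determines** $(i,j)\in M$ if $j$ is the only $l\in c$ with $(i,l)\in M$. It **corrects** $(i,j)$ if it determines $(i,j)$ or $(j,i)$. Groups $c_1,\dots,c_p$ form a **cover** if every element of $M$ is corrected by one of them. The cover is **irredundant** if each group corrects some element that no other group corrects.*

A symmetrically consistent partition is an irredundant cover, because $(j,j)$ is corrected only by the group containing $j$. The expanded groups of the tadpole examples in [15] are also irredundant, since each column of the dense block lies in only one group.

The r-order of a sequence converging at least linearly to $x^*$ is $\liminf_k(-\ln\|x^k-x^*\|)^{1/k}$; see [17]. We attach a number $\rho$ to every schedule and show that it is the guaranteed r-order. For connected patterns it is also the typical one, in the sense of Theorem 3.3. For an irredundant cover we obtain the following values, where $\ell_p=1+\frac12+\dots+\frac1p$. The last two rows hold almost surely.

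| Schedule | $\rho^p$ |
|---|---|
| periodic, the best of all schedules | $\tau_p^p\sim p/\ln p$ |
| worst sequence of sweeps, each using every group once | $1+\sqrt p$ |
| a fresh random permutation in each sweep | between $1+\sqrt p$ and $1+\sqrt p+\ell_{p-1}$ |
| independent uniform choices | at most $(1+1/p)^p$, with limit $e$ |

Thus reshuffling is asymptotically as bad as the worst sequence of sweeps. Independent selection is less efficient than the direct method for every $p\ge2$.

Section 2 introduces the algorithm and the recurrence. Section 3 relates the recurrence to the iterates. Sections 4 and 5 treat independent selection and sweeps, and compare efficiency indices.

## 2. The method and its digit sequence.

A *schedule* is a sequence $\nu_1,\nu_2,\dots$ in $\{1,\dots,p\}$. We write $\mathbf 1_c$ for the indicator vector of $c$, and $\mathbf 1$ for the vector of ones.

ALGORITHM 2.1. *Given a cover, a schedule, $x^0$ and $B^0$, compute $x^1$ from (1.2). At each iteration $k\ge1$:*

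1. *Choose a scalar $h^k$ and put $d^k=h^k\mathbf 1_{c_{\nu_k}}$.*
2. *For each $(i,j)$ determined by $c_{\nu_k}$, put*
$$b^k_{ij}=b^k_{ji}=e_i^T\big(g(x^k+d^k)-g(x^k)\big)/h^k .$$
*Copy the other elements from $B^{k-1}$.*
3. *Compute $x^{k+1}$ from (1.2).*

If $h^k=0$, the quotient means its limit, which is an exact Hessian-vector product. The periodic schedule gives the method of [15].

Let $s_k(i,j)$ be the last iteration, up to $k$, at which $(i,j)$ was corrected, and let it be $0$ if there was none. If $s=s_k(i,j)\ge1$, then

$$b^k_{ij}=\int_0^1H_{ij}(x^s+\theta d^s)\,d\theta . \tag{2.1}$$

When $B^0=H(x^0)$, this also holds for $s=0$, with $d^0=0$.

Put $\sigma(k)=\min_{(i,j)\in M}s_k(i,j)$. Equivalently, $\sigma(k)$ is the largest $s\ge1$ such that the groups used at iterations $s,\dots,k$ correct all of $M$, and it is $0$ if there is no such $s$. The *digit sequence* of the schedule and its growth rate are

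$$a_0=1,\qquad a_{k+1}=a_k+a_{\sigma(k)},\qquad \rho=\liminf_{k\to\infty}a_k^{1/k}. \tag{2.2}$$

The $a_k$ are strictly increasing integers, and $a_k\le2^k$.

For an irredundant cover, $\sigma(k)$ is the earliest of the last uses of the $p$ groups, or $0$ if some group is still unused. In that case $a_k$ does not depend on the pattern. In particular, neither the symmetric correction of rows nor the overlap of groups affects it.

LEMMA 2.1. *Suppose the $\nu_k$ are independent and identically distributed, or the schedule is a concatenation of independent uniformly random permutations. Then $a_k^{1/k}$ converges almost surely to a constant $\rho$, and*

$$\ln\rho=\lim_{k\to\infty}\frac1k\,E\ln a_k\le\liminf_{k\to\infty}\frac1k\ln E a_k. \tag{2.3}$$

*Proof.* Let $\sigma'$ and $a'$ belong to the shifted schedule $\nu_{m+1},\nu_{m+2},\dots$. Then $\sigma(m+k)\le m+\sigma'(k)$, so induction on $k$ gives $a_{m+k}\le a_ma'_k$.

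Kingman's subadditive ergodic theorem [9] now gives a constant almost sure limit of $k^{-1}\ln a_k$, equal to the limit of the means. For permutations we apply the theorem along multiples of $p$ and use the monotonicity of $a_k$. The inequality in (2.3) is Jensen's. ∎

For real $t\ge1$, let $\tau(t)\in(1,2]$ be the root of $\tau^{-1}+\tau^{-t}=1$, so that $\tau(p)=\tau_p$. As $t\to\infty$, the number $y=\ln\tau(t)$ tends to zero and satisfies $ty=\ln(1/y)+O(y)$. Hence

$$\ln\tau(t)\sim\frac{\ln t}{t},\qquad \tau_p^p=\frac{\tau_p}{\tau_p-1}\sim\frac p{\ln p}. \tag{2.4}$$

THEOREM 2.2. *For an irredundant cover, every schedule has $\rho\le\tau_p$. The periodic schedule has $\rho=\tau_p$.*

*Proof.* We always have $\sigma(k)\le\max(k-p+1,0)$, with equality for the periodic schedule. By induction, the periodic digit sequence dominates every other one. For $k\ge p-1$ it satisfies $a_{k+1}=a_k+a_{k-p+1}$, and so does $\tau_p^k$. Their ratio therefore stays between positive constants. ∎

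## 3. Local convergence results.

We assume that

$$g(x^*)=0,\quad H(x^*)\text{ is nonsingular},\quad H\text{ is Lipschitz near }x^*, \tag{3.1}$$

and that the difference steps satisfy

$$|h^k|\le C_0\|g(x^k)\|. \tag{3.2}$$

In the proofs we take $x^*=0$, and $C$ denotes constants independent of $k$. Since $g(x^k)=J^kx^k$ with $J^k=\int_0^1H(\theta x^k)\,d\theta$, we have

$$x^{k+1}=(B^k)^{-1}(B^k-J^k)x^k. \tag{3.3}$$

The first theorem adapts the argument of [15] to an arbitrary schedule.

THEOREM 3.1. *Assume (3.1) and (3.2). There are $K\ge1$ and $\varepsilon_0\in(0,1/K)$, independent of the schedule, with the following property. If*

$$\varepsilon=\max\{\|x^0-x^*\|,\ \|B^0-H(x^*)\|\}\le\varepsilon_0,$$

*then Algorithm 2.1 is well defined and $\|x^k-x^*\|\le K^{-1}(K\varepsilon)^{a_k}$. In particular, the r-order is at least $\rho$.*

*Proof.* Put $\eta_k=K^{-1}(K\varepsilon)^{a_k}$. This sequence is nonincreasing, $\eta_0=\varepsilon$, and $\eta_{k+1}=K\eta_k\eta_{\sigma(k)}$.

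Suppose that $\|x^s\|\le\eta_s$ for $s\le k$. Then $\|d^s\|\le C\eta_s$ by (3.2). By (2.1) and the Lipschitz condition, both $B^k$ and $J^k$ lie within $C\eta_{\sigma(k)}$ of $H(0)$. For small $\varepsilon_0$ this gives $\|(B^k)^{-1}\|\le2\|H(0)^{-1}\|$. Hence (3.3) yields $\|x^{k+1}\|\le C\eta_{\sigma(k)}\eta_k$, where $C$ does not depend on $K$ or on the schedule. Taking $K\ge C$ closes the induction. ∎

Next we exhibit problems on which no cancellation can occur. Inequalities between vectors are componentwise.

THEOREM 3.2. *Assume (3.1) and (3.2). Suppose that all elements of $H(x^*)^{-1}$ lie in $[2\beta_1,\beta_2/2]$, where $\beta_1>0$, and that for some $\gamma>0$*

$$H_{ij}(y)-H_{ij}(x)\ge\gamma\min_l(y_l-x_l) \tag{3.4}$$

*for $(i,j)\in M$ and all $x\le y$ near $x^*$. Let $x^0=x^*+t\mathbf 1$ and $B^0=H(x^0)$, and suppose that*

$$h^k\ge-\frac{\beta_1}{2\beta_2}\|x^k-x^*\|_\infty .$$

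*Put $\kappa=\beta_1\gamma/4$. Then, for all sufficiently small $t>0$ and every schedule, each component of $x^k-x^*$ is at least $\kappa^{-1}(\kappa t)^{a_k}$.*

*Proof.* By the preceding proof, for small $t$ all elements of $(B^k)^{-1}$ lie in $[\beta_1,\beta_2]$, and $\|B^k-J^k\|\le Ct$. Let $u_k$ be the least component of $x^k$. We show by induction that

$$0<x^k\le x^{k-1}\le\dots\le x^0,\qquad \|x^s\|_\infty\le(\beta_2/\beta_1)u_s\quad(s\le k). \tag{3.5}$$

This is clear for $k=0$. Assume it for $k$. For $s\le k$ we then have $d^s\ge-x^s/2$, and so

$$x^s+\theta d^s-(1-\theta)x^k\ge\theta x^s/2\qquad(0\le\theta\le1).$$

Compare (2.1) with $J^k=\int_0^1H((1-\theta)x^k)\,d\theta$. By (3.4),

$$b^k_{ij}-J^k_{ij}\ge\gamma u_s/4,\qquad (i,j)\in M,\quad s=s_k(i,j).$$

Thus $y=(B^k-J^k)x^k$ is nonnegative. Some element has $s_k(i,j)=\sigma(k)$, so

$$\gamma u_{\sigma(k)}u_k/4\le\|y\|_1\le Ctu_k .$$

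By (3.3), every component of $x^{k+1}$ lies between $\beta_1\|y\|_1$ and $\beta_2\|y\|_1$. For small $t$ this proves (3.5) for $k+1$. It also gives $\kappa u_{k+1}\ge(\kappa u_k)(\kappa u_{\sigma(k)})$, from which the assertion follows. ∎

Every connected pattern admits such a function. Let $\Lambda$ be the Laplacian of its graph, and put

$$f(x)=\tfrac12x^T(I+\Lambda)x+\tfrac16\sum_{(i,j)\in M,\ i\le j}(x_i+x_j)^3. \tag{3.6}$$

Here $x^*=0$ and (3.4) holds with $\gamma=2$. The matrix $I+\Lambda$ is a nonsingular irreducible M-matrix, so its inverse is positive.

We now show that this worst case is typical. Using estimates for holomorphic functions to pass from one orbit to almost all orbits is a familiar device in complex dynamics; compare [8]. We need two classical inequalities.

**Remez inequality** [2]. If $Q$ is a real polynomial of degree at most $D$, $V\subset R^q$ is a convex body, and $\omega\subset V$ has positive measure, then

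$$\sup_V|Q|\le(4q|V|/|\omega|)^D\sup_\omega|Q| .$$

**Cartan's estimate** [13, Chapter I, Theorem 11]. Let $\varphi$ be holomorphic on $|t|\le2er$, with $\varphi(0)=1$ and $|\varphi|\le L$ there, and let $0<\delta\le1$. Then

$$\ln|\varphi(t)|\ge-\Big(2+\ln\frac{3e}{2\delta}\Big)\ln L$$

for $|t|\le r$, outside a family of discs whose radii sum to at most $4\delta r$.

Let $\mathcal J$ be the vector space of pairs $(A,T)$ in which $A$ is a symmetric matrix of pattern $M$, and $T$ is a symmetric tensor with $T_{ijl}=0$ unless $(i,j),(i,l),(j,l)\in M$. These are the possible second and third derivatives of $f$ at a point. We write $T_{ij}(x)=\sum_lT_{ijl}x_l$.

THEOREM 3.3. *Let $M$ be connected. Fix a cover, a schedule and a vector $w\in R^n$. For Lebesgue almost every $(A,T)\in\mathcal J$ the following holds.*

*Let $f$ be any real analytic function with Hessian pattern $M$ and $g(x^*)=0$, whose second and third derivatives at $x^*$ are $A$ and $T$. Run Algorithm 2.1 with $B^0=H(x^0)$ and $h^k=w^Tg(x^k)$. Then for almost every $x^0$ in a neighborhood of $x^*$ there is a constant $C$ such that*

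$$C^{-1}a_k\le-\ln\|x^k-x^*\|\le Ca_k(\ln k)^2\qquad\text{for all large }k. \tag{3.7}$$

*Hence the r-order is exactly $\rho$. If the schedule is random, then for almost every $(A,T)$, every such $f$, and almost every nearby $x^0$, (3.7) holds with probability one.*

*Proof.* We may assume $\det A\ne0$. The left inequality follows from Theorem 3.1. We prove the right inequality in three steps.

*Step 1: the leading term.* Extend $f$ holomorphically, and allow the starting point $z=x^0$ to be complex. The proof of Theorem 3.1 is unchanged. So there is $r>0$, independent of the schedule, such that all the maps $x^k(z)$ are holomorphic and bounded by $1$ on $\|z\|<7r$.

We claim that

$$x^k(z)=P_k(z)+O(\|z\|^{a_k+1}),$$

where $P_k$ is a homogeneous polynomial map of degree $a_k$ that depends on $f$ only through $(A,T)$. We have $P_0(z)=z$. Assume the claim up to $k$, and write $\sigma=\sigma(k)$. By (2.1), with $s=s_k(i,j)$,

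$$b^k_{ij}-A_{ij}=T_{ij}\big(x^s+\tfrac12d^s\big)+O(\|x^s\|^2).$$

Likewise $J^k-A=\frac12T(x^k)+O(\|x^k\|^2)$.

The $a_s$ are strictly increasing, so $B^k-J^k=E_k+O(\|z\|^{a_\sigma+1})$, where $E_k$ is defined as follows. At the positions with $s_k(i,j)=\sigma$, put

$$T_{ij}\big(P_\sigma+\tfrac12(w^TAP_\sigma)\mathbf 1_{c_{\nu_\sigma}}\big),$$

omitting the term in $w$ if $\sigma=0$. Put zero elsewhere. Finally, subtract $\frac12T(P_k)$ if $\sigma=k$. By (3.3), the claim holds for $k+1$ with

$$P_{k+1}=A^{-1}E_kP_k. \tag{3.8}$$

Put $Q_k=(\det A)^{a_k-1}P_k$. By (3.8) and Cramer's rule, $Q_k$ is a polynomial in $(A,T,z)$, and

$$\deg Q_{k+1}\le\deg Q_k+\deg Q_\sigma+n+1 .$$

Induction gives $\deg Q_k+n+1\le(n+2)a_k$.

*Step 2: the leading term is rarely small.* Multiply the function (3.6) by a small positive constant. This leaves the ratio $\beta_1/\beta_2$ unchanged, and it makes $h^k=w^Tg(x^k)$ satisfy the step condition of Theorem 3.2. Letting $t\to0$ in that theorem gives $e_1^TP_k(\mathbf 1)\ge\kappa^{a_k-1}$ for this function.

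Let $V$ be any cube in $\mathcal J\times R^n$ that contains the corresponding point $(A,T,\mathbf 1)$. Then $\sup_V|e_1^TQ_k|\ge C^{-a_k}$. Put $D_k=(n+2)a_k$. By the Remez inequality, the subset of $V$ on which

$$|e_1^TQ_k|\le k^{-2D_k}\sup_V|e_1^TQ_k|$$

has measure $O(k^{-2})$. Apply the Borel–Cantelli lemma, exhaust the space by cubes, and use homogeneity in $z$. We find that for almost every $(A,T)$ and almost every real unit vector $v$ there is a $C$ with

$$|e_1^TP_k(v)|\ge k^{-Ca_k}\qquad\text{for all large }k. \tag{3.9}$$

The exceptional sets in this step do not depend on the higher derivatives of $f$.

*Step 3: the full iteration.* Fix $v$ satisfying (3.9), and put

$$\varphi_k(t)=t^{-a_k}e_1^Tx^k(tv).$$

This function is holomorphic on $|t|\le6r$. It is bounded there by $(6r)^{-a_k}$, by the maximum principle, and $\varphi_k(0)=e_1^TP_k(v)$.

Apply Cartan's estimate to $\varphi_k/\varphi_k(0)$ with $\delta=k^{-2}$. By (3.9) we can take $\ln L\le Ca_k\ln k$. Hence

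$$\ln|\varphi_k(t)|\ge-Ca_k(\ln k)^2$$

for all $t\in(0,r)$ outside a set of length at most $8r/k^2$. By the Borel–Cantelli lemma, for almost every $t$ this holds for all large $k$. Polar coordinates now give (3.7).

For a random schedule, apply Fubini's theorem in Step 2 to the schedule and $(A,T,v)$, and in Step 3 to the schedule and $(v,t)$. ∎

Together with Theorem 2.2, this shows that the order $\tau_p$ of [15] is exact for irredundant covers of connected patterns, in the sense of Theorem 3.3.

## 4. Independent selection.

Suppose that the $\nu_k$ are independent, with $P(\nu_k=j)=\pi_j>0$. Let $N$ be the least $t$ for which the groups $c_{\nu_1},\dots,c_{\nu_t}$ correct all of $M$. Let $\lambda\in(1,2]$ be the root of

$$\lambda-1=E\,\lambda^{1-N}. \tag{4.1}$$

The root is unique, because the left side increases with $\lambda$ and the right side does not.

Random recurrences with independent delays have been studied, for instance in [1]. The delays in (2.2) are strongly dependent, but the mean still obeys a closed equation.

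THEOREM 4.1. *For every cover, with or without overlap,*

$$\lambda^k\le Ea_k\le\frac{\lambda^{k+1}}{\lambda-1},\qquad\qquad\tau(EN)\le\rho\le\lambda .$$

*Proof.* Put $a_s=1$ for $s<0$. For $1\le s\le k$, the event $\sigma(k)=s$ depends only on $\nu_s,\dots,\nu_k$. Reading these indices backwards shows that it has probability $P(N=k+1-s)$. On the other hand, $a_s$ depends only on $\nu_1,\dots,\nu_{s-1}$. The two are therefore independent, and for every function $F$,

$$EF(a_{\sigma(k)})=\sum_{t\ge1}P(N=t)\,EF(a_{k+1-t}). \tag{4.2}$$

In particular, $m_k=Ea_k$ satisfies

$$m_{k+1}=m_k+\sum_{t\ge1}P(N=t)\,m_{k+1-t}.$$

By (4.1), $\lambda^k$ satisfies the same equation. Since $m_s\ge\lambda^s$ for $s\le0$, we get $m_k\ge\lambda^k$.

Put $U_k=\max_{0\le s\le k}m_s\lambda^{-s}$. The terms with negative index contribute at most $1$ to the sum, so $m_{k+1}\le U_k\lambda^{k+1}+1$. Thus $U_{k+1}\le U_k+\lambda^{-k-1}$, and $U_k\le\lambda/(\lambda-1)$. Now (2.3) gives $\rho\le\lambda$.

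For the lower bound, put $\tau=\tau(EN)$ and $\theta=\tau^{-EN}$, so that $1-\theta=\tau^{-1}$. Concavity of the logarithm gives

$$\ln a_{k+1}\ge(1-\theta)\ln\frac{a_k}{1-\theta}+\theta\ln\frac{a_{\sigma(k)}}{\theta}.$$

We have $E\ln a_s\ge s\ln\tau$ for $s\le0$. If this holds for all $s\le k$, then by (4.2),

$$E\ln a_{k+1}\ge(1-\theta)(k+1)\ln\tau+\theta\big[(k+1-EN)+EN\big]\ln\tau=(k+1)\ln\tau .$$

So it holds for all $k$, and (2.3) gives $\rho\ge\tau$. ∎

For irredundant covers, the best value of $\lambda$ can be found exactly.

THEOREM 4.2. *For an irredundant cover, $\lambda\le1+1/p$, with equality if and only if $\pi$ is uniform. For uniform $\pi$,*

$$\tau(p\,\ell_p)\le\rho\le1+\frac1p,\qquad\lim_{p\to\infty}\rho^p=e .$$

*Proof.* Here $N$ is the number of draws needed to see every group. Make the draws at the points of a Poisson process of rate one, and let $S$ be the time of the $N$th draw. The groups first appear at independent exponential times, so

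$$P(S\le t)=\prod_j(1-e^{-\pi_jt}).$$

Also $Ee^{-\xi S}=E(1+\xi)^{-N}$ for $\xi>0$. Therefore

$$E(1+\xi)^{1-N}=\xi(1+\xi)\int_0^\infty e^{-\xi t}\prod_{j=1}^p(1-e^{-\pi_jt})\,dt. \tag{4.3}$$

Take $\xi=1/p$. For uniform $\pi$, the substitution $y=e^{-t/p}$ turns the integral into

$$p\int_0^1(1-y)^p\,dy=\frac p{p+1}.$$

Then (4.3) equals $1/p$, so $1+1/p$ solves (4.1).

The function $\ln(1-e^{-x})$ is strictly concave. Hence every other $\pi$ makes the integral strictly smaller, and the root of (4.1) is then smaller as well.

For uniform $\pi$, the coupon collector's formula gives $EN=p\ell_p$. By (2.4), $p\ln\tau(p\ell_p)\to1$. Theorem 4.1 completes the proof. ∎

Consider uniform selection from an irredundant cover with $p\ge2$, on the problems of Theorem 3.2. By Theorems 3.1 and 3.2, the mean number of correct digits lies between constant multiples of $(1+1/p)^k$. Nevertheless, the mean *error* decreases only linearly. With probability $(1-1/p)^k$ the first group is unused up to iteration $k$, and then $a_k=k+1$. Thus

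$$E\|x^k-x^*\|\ge t\,\big((1-1/p)\kappa t\big)^k .$$

An analysis of the expected error therefore cannot detect the almost sure order.

**Example 4.1.** Let $p=2$, as for the arrow pattern in [15], with an irredundant cover and uniform selection. Put $y_k=a_{\sigma(k)}/a_k$, so that $a_{k+1}/a_k=1+y_k$. For $k\ge1$,

$$y_{k+1}=\frac{y_k}{1+y_k}\ \text{ if }\nu_{k+1}=\nu_k,\qquad y_{k+1}=\frac1{1+y_k}\ \text{ otherwise}.$$

Minkowski's question mark function $?(y)$ conjugates these maps to $z\mapsto z/2$ and $z\mapsto1-z/2$. These are contractions, and a fair choice between them preserves the uniform distribution on $[0,1]$. Hence $?(y_k)$ converges in law to that distribution, and (2.3) gives

$$\ln\rho=\int_0^1\ln(1+y)\,d?(y).$$

This is the integral in Kinney's formula [10] for the dimension of the measure $d?$. Its value is about $0.3962$. So $\rho\approx1.486$, compared with $\lambda=1.5$ and $\tau_2\approx1.618$.

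## 5. Sweeps, and a comparison of efficiency.

A *sweep* is a block of $p$ iterations that uses every group once. Sweeps avoid the long waits that slow down independent selection. Even so, reshuffling them loses half of the efficiency index of the periodic schedule as $p\to\infty$.

THEOREM 5.1. *Consider an irredundant cover with $p\ge2$.*

*(a) Every concatenation of sweeps has $\rho^p\ge1+\sqrt p$. Equality holds if the first group of each sweep is the last group of the next, for example when forward and backward sweeps alternate.*

*(b) If the sweeps are independent uniformly random permutations, then almost surely*

$$1+\sqrt p\le\rho^p\le1+\sqrt p+\ell_{p-1}.$$

*Proof.* Write $a_{m,t}=a_{(m-1)p+t}$ for $1\le t\le p$. Let $m\ge2$ and $t<p$. After $t$ iterations of sweep $m$, there are $p-t$ groups not yet used in it. Let $R_{m,t}$ be the earliest position that any of them had in sweep $m-1$. Then (2.2) reads

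$$a_{m,t+1}=a_{m,t}+a_{m-1,R_{m,t}}\quad(t<p),\qquad a_{m+1,1}=a_{m,p}+a_{m,1}. \tag{5.1}$$

Since $R_{m,t}\ge1$,

$$a_{m+1,1}\ge2a_{m,1}+(p-1)a_{m-1,1}.$$

Equality holds when all $R_{m,t}=1$, which is the case described in (a). The positive root of $\mu^2=2\mu+p-1$ is $1+\sqrt p$. This proves (a) and the lower bound in (b).

For the upper bound, condition on the first $m-1$ sweeps. They determine all the $a_{m-1,s}$. The variable $R=R_{m,t}$ is then the minimum of a uniformly random $(p-t)$-element subset of $\{1,\dots,p\}$, so

$$P(R>s)=\binom ts\Big/\binom ps .$$

We use the identities

$$\sum_{s=1}^t\frac{\binom ts}{\binom qs}=\frac t{q-t+1}\quad(q\ge t),\qquad\frac{p}{(p-s)\binom ps}=\frac1{\binom{p-1}s}. \tag{5.2}$$

For $q>t$, the first is the formula $(q+1)/(q-t+1)$ for the mean of such a minimum, less one. For $q=t$ it is immediate.

Put $\mu=1+\sqrt p+\ell_{p-1}$. Define $\psi(1)=1$ and $\psi(s+1)=\psi(s)+\delta_s$, where

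$$\delta_s=\frac1\mu+\frac{p}{\mu(\mu-1)(p-s)},\qquad1\le s<p .$$

By (5.2) with $q=p$ and $q=p-1$,

$$
\begin{aligned}
E\psi(R)&=1+\sum_{s=1}^t\delta_sP(R>s)\\
&=1+\frac{t}{\mu(p-t+1)}+\frac t{\mu(\mu-1)(p-t)}\\
&\le1+\frac t{(\mu-1)(p-t)}\le\mu\delta_t .
\end{aligned}
\tag{5.3}
$$

Since $\mu\ge1+\sqrt p$, we have $(p-1)/\mu\le\sqrt p-1$ and $\mu(\mu-1)\ge p$. Hence

$$\psi(p)+1=2+\frac{p-1}\mu+\frac{p\,\ell_{p-1}}{\mu(\mu-1)}\le\mu. \tag{5.4}$$

Choose $C$ so that $Ea_{m,t}\le C\mu^m\psi(t)$ holds for $m=1$ and for $(m,t)=(2,1)$. By (5.1) and (5.3), this bound passes from $(m,t)$ to $(m,t+1)$. By (5.1) and (5.4), it passes from $(m,p)$ to $(m+1,1)$. It therefore holds for all $m$ and $t$, and (2.3) gives $\rho^p\le\mu$. ∎

The efficiency index of a method is the logarithm of its order divided by the number of gradients per iteration. As in [15], we divide the index of Algorithm 2.1 by that of the direct method, which has order two and uses $p+1$ gradients. The ratio is

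$$r_p=\frac{(p+1)\ln\rho}{2\ln2}.$$

COROLLARY 5.2. *For irredundant covers, as $p\to\infty$,*

$$r_p\sim\frac{\ln p}{2\ln2}\ \text{ (periodic)},\qquad r_p\sim\frac{\ln p}{4\ln2}\ \text{ (reshuffled)},\qquad r_p\to\frac1{2\ln2}\ \text{ (independent uniform)}.$$

*For every $p\ge2$, every independent sampling rule of Section 4 has $r_p<1$.*

*Proof.* The asymptotic statements follow from (2.4) and Theorems 2.2, 4.2 and 5.1. For the last statement, $(p+1)\ln(1+1/p)$ is strictly decreasing in $p$ and equals $2\ln2$ at $p=1$. ∎

Table 1 evaluates the formulas above. It does not report experiments.

TABLE 1. *The efficiency ratio $r_p$.*

| $p$ | 2 | 3 | 5 | 9 | 100 |
|---|---|---|---|---|---|
| periodic | 1.04 | 1.10 | 1.22 | 1.39 | 2.48 |
| forward and backward sweeps | 0.95 | 0.97 | 1.02 | 1.11 | 1.75 |
| independent, upper bound | 0.88 | 0.83 | 0.79 | 0.76 | 0.72 |

## 6. Concluding remarks.

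The order of successive element correction is governed by the oldest element of the approximate Hessian, through the recurrence (2.2). For an irredundant cover, the periodic schedule keeps that element as young as possible. As $p$ grows, reshuffling gives up half of the resulting efficiency index. Independent selection gives up a factor of $\ln p$, and with it the whole advantage over recomputing the Hessian.

These are local statements in exact arithmetic. For independent uniform selection with $p\ge3$, we have located $\rho$ between $\tau(p\ell_p)$ and $1+1/p$ but have not identified it. We have also not determined the exact order of the secant modification in [15]. Its update is not holomorphic in the starting point, so the proof of Theorem 3.3 does not apply to it.
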